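\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{A Short Proof of the Envelope Efficiency Gain with Ignorable Missing Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Envelope methods improve a multivariate regression by discarding response variation that is unrelated to the predictors. Ma, Liu and Yang (2021) showed that the improvement persists when data are missing at random: their EM envelope estimator is asymptotically normal and at least as efficient as the standard EM estimator. Because the envelope parameters are not identifiable, their proof goes through the asymptotic theory of overparameterized models. In this paper, we give a short self-contained proof that needs no such theory. We write down a rational map that sends every parameter near the truth into the envelope model and fixes the parameters already in it. The limit distribution then follows from one likelihood comparison. The same argument gives the sandwich variance for non-normal data, under two provisos whose roles we show by example.
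\end{abstract}

\section{Introduction}

The envelope method of Cook, Li and Chiaromonte (2010) reduces the responses of a multivariate regression to the smallest subspace that contains the regression coefficients and is invariant under the error covariance. Ma, Liu and Yang (2021) extended the method to predictors and responses that are missing at random (MAR). Their main result, Proposition 1, gives the limit distribution of the resulting estimator and shows that its variance is no larger than that of the standard estimator.

Results of this type have been obtained for the response envelope (Cook et al., 2010), the inner envelope (Su and Cook, 2012) and the mixed effects envelope (Shi, Ma and Liu, 2020), and the complete data result is restated by Chang, Wang and Ding (2026). The usual proof, which is also that of Ma et al. (2021), appeals to Shapiro (1986). His theory treats minimum discrepancy estimators at points where the Jacobian of a redundant parameterization has locally constant rank, and reduces the problem to identified parameters. Another route is to apply likelihood theory in identified coordinates, such as those introduced for computation by Cook, Forzani and Su (2016). One must then prove that the coordinates are estimated consistently and have nonsingular information. The theory of Aitchison and Silvey (1958) requires instead a set of constraints with a Jacobian of full rank.

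In this paper, we avoid all of these steps by an explicit retraction onto the envelope model. The proof uses no rank calculation, no inverse or implicit function theorem and no discrepancy function, and it never studies the estimate of the envelope basis. It consists of Lemma \ref{lem:ret} and three short steps. Its only probabilistic tools are the law of large numbers and the central limit theorem.

The ingredients have precedents. That the envelope is a Krylov space underlies its connection with partial least squares (Cook, Li and Chiaromonte, 2007; Cook, Helland and Su, 2013). Selecting a basis from the Krylov vectors is a familiar device in linear systems theory (Hazewinkel and Kalman, 1976). Our localization step is the classical one of Cram\'er (1946), and the comparison with a quadratic on an approximating set goes back to Chernoff (1954). What we add is the retraction, which supplies both directions of Chernoff's approximation at once.

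Section \ref{sec:prelim} sets up the model, and Section \ref{sec:lik} expands the observed data likelihood. Section \ref{sec:em} constructs the retraction and states the results, and Section \ref{sec:disc} discusses them. All proofs are in the Appendix; the proof of the main result is Appendix \ref{app:proofs}.

\section{Preliminary}\label{sec:prelim}

Consider $n$ independent and identically distributed individuals following
\begin{equation}\label{eq:model}
Y_i=\beta X_i+\varepsilon_i ,
\end{equation}
where $\beta\in\mathbb R^{r\times p}$, and $\varepsilon_i$ is independent of $X_i$ with mean $0$ and covariance $\Sigma>0$. The predictors are modeled by a density $f_x(\cdot;\rho)$, with $\rho$ in an open set. The parameter $\theta=(\beta,\Sigma,\rho)$, identified with the vector $(\mathrm{vec}\,\beta,\mathrm{vech}\,\Sigma,\rho)$, ranges over an open set $\Theta$. Its true value is $\theta_*=(\beta_*,\Sigma_*,\rho_*)$. Let $R_i$ be the missingness pattern of individual $i$, and let $D_{i,obs}$ and $D_{i,mis}$ be the observed and missing entries of $(X_i,Y_i)$.

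\begin{assumption}[ignorability]\label{as:mar}
For each pattern $k$, the probability $\Pr(R_i=k\mid X_i,Y_i)$ is a function $g_k$, free of $\theta$, of the entries observed under $k$.
\end{assumption}

Let $(\Gamma,\Gamma_0)$ be an orthogonal matrix, with $\Gamma\in\mathbb R^{r\times u}$, that satisfies the following conditions for some $\eta$, $\Omega$ and $\Omega_0$.
\begin{condition}\label{c1} $\beta_*=\Gamma\eta$. \end{condition}
\begin{condition}\label{c2} $\Sigma_*=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T$. \end{condition}
\noindent These say that $\spn(\Gamma)$ contains $\spn(\beta_*)$ and is invariant under $\Sigma_*$. The envelope is the smallest such subspace. From now on $\spn(\Gamma)$ is the envelope, and its dimension $u$ is known. Ma et al. (2021) define the envelope by the independence of $\Gamma_0^TY_i$ and $(\Gamma^TY_i,X_i)$. As they note, the two definitions agree for normal errors.

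For an orthogonal projection $P$ of rank $u$, put $P^\perp=I_r-P$ and
\begin{equation}\label{eq:F}
F(P,\theta)=(P\beta,\;P\Sigma P+P^\perp\Sigma P^\perp,\;\rho).
\end{equation}
The envelope model is the set $\cM$ of all $\theta\in\Theta$ such that $F(P,\theta)=\theta$ for some $P$. Equivalently, some $u$-dimensional subspace contains $\spn(\beta)$ and is invariant under $\Sigma$. Every value of $F$ lies in $\cM$. The projections form a compact set, so $\cM$ is closed in $\Theta$.

\section{The Observed Data Likelihood}\label{sec:lik}

Let $f(\cdot;\theta)$ be the density of $(X_i,Y_i)$ under \eqref{eq:model} with normal errors. Both EM algorithms ascend
\[
l_n(\theta)=\sum_{i=1}^n\ell_i(\theta),\qquad \ell_i(\theta)=\log\int f(D_{i,obs},d_{mis};\theta)\,\mathrm d d_{mis}.
\]
We use the classical regularity conditions. They concern the standard model only.
\begin{enumerate}[label=(R\arabic*)]
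\item\label{R1} The function $\ell_1$ is twice continuously differentiable near $\theta_*$. The matrices $K=\mathrm{Var}\{\nabla\ell_1(\theta_*)\}$ and $J=-\E\nabla^2\ell_1(\theta_*)$ are finite, and $J>0$. For each $c$, $n^{-1}\{\nabla^2l_n(\theta)-\nabla^2l_n(\theta_*)\}\to0$ in probability, uniformly over $\|\theta-\theta_*\|\le c/\sqrt n$.
\item\label{R2} The identity $\sum_k\int g_k\,f(\cdot;\theta)=1$, with the missing entries integrated out first, can be differentiated twice at $\theta_*$ under the remaining integral sign.
\end{enumerate}

Condition \ref{R1} corresponds to (A3) and (B1) of Ma et al. (2021). In their Proposition 1 such regularity is implicit: the proof takes the normal limit of the standard estimator for granted and inverts its variance. The next two examples show that the conditions are mild, and that they cannot simply be omitted.

\begin{example}\label{ex:reg}
Suppose the predictors are modeled as normal or binomial and the data have finite fourth moments. Then \ref{R1}--\ref{R2} hold as soon as $J>0$.
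\end{example}

\begin{example}\label{ex:sing}
Let $r=u=1$, $p=2$, with normal errors and no missing data. Let $X_i\sim\cN(m(\rho),I_2)$, where $m(\rho)=(\rho_1,\rho_2^3+\rho_1^2\rho_2)^T$ and $\rho_*=0$. The likelihood has exactly one stationary point, its maximizer, yet $\sqrt n\hat\rho$ is not bounded in probability.
\end{example}

Suppose the model is correctly specified. By Assumption \ref{as:mar}, the density of $(R_1,D_{1,obs})$ is $g_{R_1}\exp\ell_1(\theta)$. The two derivatives in \ref{R2} therefore give
\begin{equation}\label{eq:bartlett}
\E\nabla\ell_1(\theta_*)=0,\qquad K=J .
\end{equation}
Whenever \ref{R1} holds and the score has mean zero, the central limit theorem gives $Z_n=n^{-1/2}\nabla l_n(\theta_*)\xrightarrow{d}\cN(0,K)$. Taylor's formula and the law of large numbers then give, uniformly for $t$ in bounded sets,
\begin{equation}\label{eq:quad}
l_n(\theta_*+t/\sqrt n)-l_n(\theta_*)=q_n(t)+o_p(1),\qquad q_n(t)=t^TZ_n-\tfrac12t^TJt .
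\end{equation}

\section{The EM Envelope}\label{sec:em}

\subsection{The EM limits}

Let $Q(\theta\mid\theta')$ be the conditional expectation of the full data log-likelihood at $\theta$, given the observed data and computed under $\theta'$. An EM step takes $\theta_j$ to a maximizer $\theta_{j+1}$ of $Q(\cdot\mid\theta_j)$ over a model $\cS$. The standard EM estimator $\hat\theta_{std}$ is the limit of this sequence for $\cS=\Theta$. The EM envelope estimator $\hat\theta_{env}$ is the limit for $\cS=\cM$.

Following Wu (1983), Ma et al. (2021) impose a unimodality condition in each model.
\begin{enumerate}
\item[(A1)] The likelihood attains its maximum on $\cS$, the gradient of $Q$ in its first argument is jointly continuous, and only one $\bar\theta\in\cS$ is a stationary point of $Q(\cdot\mid\bar\theta)$ in the parameters of the model.
\end{enumerate}
We need less than this.
\begin{enumerate}
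\item[(U)] For $\cS=\Theta$ and $\cS=\cM$, with probability tending to one, the estimator maximizes $l_n$ over $\cS$, and either (i) $l_n$ has no other local maximizer on $\cS$, or (ii) the upper level sets of $l_n$ in $\Theta$ are connected.
\end{enumerate}

\begin{lemma}\label{lem:em}
Condition (A1) implies (U).
\end{lemma}

Alternative (ii) allows the likelihood to have several modes on $\cM$, as envelope likelihoods often do (Cook et al., 2016).

\subsection{A retraction onto the envelope model}

The variance formula involves the matrix
\[
G={\footnotesize\begin{pmatrix}
I_p\otimes\Gamma&\eta^T\otimes I_r&0&0&0\\
0&2C_r(\Gamma\Omega\otimes I_r-\Gamma\otimes\Gamma_0\Omega_0\Gamma_0^T)&C_r(\Gamma\otimes\Gamma)E_u&C_r(\Gamma_0\otimes\Gamma_0)E_{r-u}&0\\
0&0&0&0&I
\end{pmatrix}},
\]
where $E_k\mathrm{vech}(A)=\mathrm{vec}(A)$ for symmetric $A$ of order $k$, and $C_r\mathrm{vec}(N)=\mathrm{vech}\{(N+N^T)/2\}$. Without the vec notation, $G$ is the linear map
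\begin{equation}\label{eq:G}
\begin{aligned}
G(a,B,A,A_0,v)&=(\Gamma a+B\eta,\;N+N^T+\Gamma A\Gamma^T+\Gamma_0A_0\Gamma_0^T,\;v),\\
N&=(B\Omega-\Gamma_0\Omega_0\Gamma_0^TB)\Gamma^T,
\end{aligned}
\end{equation}
with $A$ and $A_0$ symmetric. Write $\cT=\spn(G)$.

The envelope is spanned by the columns of $\beta_*,\Sigma_*\beta_*,\Sigma_*^2\beta_*,\ldots$. Indeed, their span is invariant and lies in every invariant subspace containing $\spn(\beta_*)$. Choose $u$ of these columns that form a basis, say $\Sigma_*^{k_1}\beta_*e_{j_1},\ldots,\Sigma_*^{k_u}\beta_*e_{j_u}$, where $e_j$ is the $j$th coordinate vector. Keeping these indices fixed, define
\begin{equation}\label{eq:pi}
W(\theta)=(\Sigma^{k_1}\beta e_{j_1},\ldots,\Sigma^{k_u}\beta e_{j_u}),\qquad
\pi(\theta)=F(P_{W(\theta)},\theta).
\end{equation}
Here $P_W=W(W^TW)^{-1}W^T$, and $P_W=0$ if $u=0$.

\begin{lemma}\label{lem:ret}
On a neighborhood of $\theta_*$, the map $\pi$ is smooth, takes its values in $\cM$, and fixes every point of $\cM$. Its derivative $L$ at $\theta_*$ takes its values in $\cT$ and fixes every point of $\cT$.
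\end{lemma}

Thus $\pi$ does two jobs. The equation $\hat\theta_{env}=\pi(\hat\theta_{env})$ places the estimation error in $\cT$ to first order. Also, $\pi$ turns the maximizer of $q_n$ on $\cT$ into a point of $\cM$, with which $\hat\theta_{env}$ can be compared.

\subsection{Asymptotics}

By Lemma \ref{lem:em}, the following result contains Proposition 1 of Ma et al. (2021). The final inequality is misprinted with the opposite sign in their statement, and appears as below in their proof. The symbol $\dagger$ denotes the Moore--Penrose inverse.

\begin{proposition}\label{prop:main}
Suppose Assumption \ref{as:mar}, Conditions \ref{c1}--\ref{c2}, \ref{R1}--\ref{R2} and (U) hold, the errors are normal, and the distribution of the predictors is correctly specified. Then
\[
\sqrt n(\hat\theta_{std}-\theta_*)\xrightarrow{d}\cN(0,V_{std}),\qquad
\sqrt n(\hat\theta_{env}-\theta_*)\xrightarrow{d}\cN(0,V_{env}),
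\]
where $V_{std}=J^{-1}$ and $V_{env}=G(G^TV_{std}^{-1}G)^\dagger G^T$. Moreover, $V_{env}\le V_{std}$.
\end{proposition}

The same proof applies when $f(\cdot;\theta)$ is only a working density.

\begin{proposition}\label{prop:mis}
Suppose Conditions \ref{c1}--\ref{c2}, \ref{R1} and (U) hold, and $\E\nabla\ell_1(\theta_*)=0$. Then both limits in Proposition \ref{prop:main} hold with the variances
\[
\tilde V_{std}=J^{-1}KJ^{-1},\qquad \tilde V_{env}=P_{G(J)}\tilde V_{std}P_{G(J)}^T,
\]
where $P_{G(J)}=G(G^TJG)^\dagger G^TJ$.
\end{proposition}

This is the conclusion of Propositions 2 and 3 of Ma et al. (2021), under two provisos. The first is that the score has mean zero. Their Proposition 2 assumes this, in condition (B2). Their Proposition 3, which uses a jointly normal working model, does not. If the data are missing completely at random, that model has a mean zero score, because in each pattern the score is linear in the centered first and second moments. Under MAR, however, misspecified likelihoods can be biased (Rotnitzky and Wypij, 1994; see Yuan, 2009, for conditions that exclude this). In fact their Proposition 3 is false as stated.

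\begin{example}\label{ex:mar}
Let $X$ be uniform on $\{-1,0,1\}$, let $Y_1$ and $\xi$ be standard normal, and let the three be independent. Put $Y_2=X+a\sign(Y_1)+\xi$. Observe $X$ and $Y_1$ always, and $Y_2$ exactly when $XY_1>0$. For small $a>0$, the data are MAR, all moments are finite, (A1) holds, and $J,K>0$. Yet $\beta_*=(0,1)^T$, while both estimators of $\beta$ under the normal working model converge to $(0,1+a)^T$.
\end{example}

The second proviso is that $u$ is the smallest dimension allowed by Conditions \ref{c1}--\ref{c2}. For non-normal errors the envelope defined by independence can be larger, and the likelihood maximizer can then fail to have the stated limit.

\begin{example}\label{ex:over}
Let $X\sim\cN(0,1)$, $\beta_*=e_1$ and $\Sigma_*=\mathrm{diag}(1,2,3)$, with no missing data. Let the first two error coordinates be uniform on a solid ellipse, and let the third be normal and independent of them. The envelope defined by independence is $\spn(e_1,e_2)$. If this is taken as $\spn(\Gamma)$, with $u=2$, the maximizer of $l_n$ over $\cM$ does not have the limit in Proposition \ref{prop:mis}.
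\end{example}

\section{Discussion}\label{sec:disc}

In this paper, we derived the efficiency gain from two separate facts. The expansion \eqref{eq:quad} concerns the standard model, and the retraction \eqref{eq:pi} does not involve the data. Minimality of the envelope is used only to give $W(\theta_*)$ rank $u$. Nothing is required of the rank of $\beta_*$ or of the multiplicities of the eigenvalues of $\Sigma_*$.

The likelihood enters the proof only through its continuity, \eqref{eq:quad} and (U). Hence the argument applies to any other criterion with these properties. Like the results it reproves, it treats $u$ as known and the maximization as exact. It does not cover a selected dimension or an approximate M-step.

\appendix
\section{The derivations of examples}

The derivations in this section are not used in the proofs of the propositions.

\subsection*{Derivation of Example \ref{ex:reg}}
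Fix a pattern and the values of any observed discrete entries, and let $d$ collect the observed continuous entries. Then $\exp\ell_1$ is a finite sum of terms $\exp a_k(d,\theta)$, where $a_k$ is quadratic in $d$ with coefficients smooth in $\theta$. So $\nabla\ell_1$ is a weighted mean of the $\nabla a_k$, and $\nabla^2\ell_1$ is a weighted mean of the $\nabla^2a_k$ plus a weighted covariance of the $\nabla a_k$. Near $\theta_*$, these are bounded by multiples of $1+\|d\|^2$ and $1+\|d\|^4$, respectively. Thus $K$ and $J$ are finite. By dominated convergence,
\[
\E\sup_{\|\theta-\theta_*\|\le c/\sqrt n}\|\nabla^2\ell_1(\theta)-\nabla^2\ell_1(\theta_*)\|\to0 ,
\]
and Markov's inequality gives the rest of \ref{R1}. Near $\theta_*$, the first two derivatives of $\exp\ell_1$ are bounded by a multiple of $\exp(-\delta\|d\|^2)$ for some $\delta>0$. This gives \ref{R2}.

\subsection*{Derivation of Example \ref{ex:sing}}
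The regression factor of the likelihood is stationary only at its maximizer. The score for $\rho$ is $n\dot m(\rho)^T\{\bar X-m(\rho)\}$. The map $m$ is a bijection whose Jacobian $\dot m$ is singular only at $0$, where the score equals $n(\bar X_1,0)^T\ne0$ almost surely. Hence $\hat\rho=m^{-1}(\bar X)$ is the only stationary point. If $\hat\rho=O_p(n^{-1/2})$, then $\bar X_2=O_p(n^{-3/2})$, which is false.

\subsection*{Derivation of Example \ref{ex:mar}}
The off-diagonal entry of $\Sigma_*$ is $a\E|Y_1|\ne0$. So $u=r=2$ under either definition of the envelope, and the two estimators coincide. As in Anderson (1957), the working likelihood is a product of three factors with separate parameters: a normal model for $X$, the regression of $Y_1$ on $X$, and the complete case regression of $Y_2$ on $(X,Y_1)$. Once enough complete cases have been seen, each factor is stationary only at its maximizer, so (A1) holds.

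In the complete cases $\sign(Y_1)=X$, so $Y_2=(1+a)X+\xi$. The coefficients $(\hat b_1,\hat b_2)$ of the last regression therefore converge to $(1+a,0)$. Hence $\hat\beta_1\to0$ and $\hat\beta_2=\hat b_1+\hat b_2\hat\beta_1\to1+a$.

At $a=0$, both $J$ and $K$ are block diagonal. Their $(\beta,\Sigma)$ blocks equal the nonsingular information matrix of two correctly specified regressions. The $\rho$ block of $J$ is the normal information matrix, and that of $K$ is nonsingular because $X$ takes three values. By continuity, $J,K>0$ for small $a$.

\subsection*{Derivation of Example \ref{ex:over}}
Condition \ref{R1} holds and the score has mean zero. Also $K>0$, because the score consists of linearly independent polynomials in continuous data. The log-likelihood is concave in the natural parameters, so (U)(ii) holds. Step 1 of Appendix \ref{app:proofs} does not use minimality, and gives $\hat t=\sqrt n(\hat\theta_{env}-\theta_*)=O_p(1)$.

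Let $w=(e_3,0,0)$. The subspace $\spn(e_1,e_3)$ shows that $\theta_*+w/\sqrt n\in\cM$, so $q_n(\hat t)\ge q_n(w)-o_p(1)$. The stated limit is supported on $\cT$. If it held, we would have $\max_{\cT}q_n\ge q_n(w)-o_p(1)$. By \eqref{eq:G}, every $(\dot\beta,\dot\Sigma,\dot\rho)\in\cT$ satisfies $\dot\Sigma_{31}=-2\dot\beta_3$, so $w\notin\cT$. Thus $q_n(w)-\max_{\cT}q_n$ is a fixed continuous function of $Z_n$ that is positive at $Z_n=Jw$. Since $K>0$, it exceeds some positive constant with probability bounded away from zero, a contradiction.

\section{Proof of Propositions}\label{app:proofs}

\subsection*{Proof of Lemma \ref{lem:em}}
By Jensen's inequality, $l_n(\theta)-l_n(\bar\theta)\ge Q(\theta\mid\bar\theta)-Q(\bar\theta\mid\bar\theta)$. So every local maximizer $\bar\theta$ of $l_n$ on $\cS$, including the global one, locally maximizes $Q(\cdot\mid\bar\theta)$ on $\cS$. The EM limit $\hat\theta$ has the same property. To see this, take $\theta\in\cS$ near $\hat\theta$ and let $j\to\infty$ in $Q(\theta_{j+1}\mid\theta_j)-Q(\theta\mid\theta_j)\ge0$; the difference is the integral of a continuous gradient along a segment. All these points are stationary in the sense of (A1), so they coincide. \qed

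\subsection*{Proof of Lemma \ref{lem:ret}}
Near $\theta_*$ the matrix $W(\theta)$ has rank $u$, so $\pi$ is smooth with values in $\cM$. Let $\theta\in\cM$ be near $\theta_*$. Some $u$-dimensional $\Sigma$-invariant subspace contains $\spn(\beta)$. It contains the $u$ independent columns of $W(\theta)$, so it equals their span. Hence $\pi(\theta)=\theta$.

For the derivative, take any smooth curve $(P(s),\theta(s))$ through $(P,\theta_*)$, where $P=\Gamma\Gamma^T$, and let dots denote derivatives at $s=0$. Differentiating $P(s)^2=P(s)$ gives $\dot P=\dot PP+P\dot P$, that is,
\[
\dot P=B\Gamma^T+\Gamma B^T,\qquad\text{where } B=\dot P\Gamma \text{ satisfies } \Gamma^TB=0 .
\]
Every $B$ with $\Gamma^TB=0$ arises, from $P(s)=P_{\Gamma+sB}$. Put $\Delta=\Sigma_*(P-P^\perp)=\Gamma\Omega\Gamma^T-\Gamma_0\Omega_0\Gamma_0^T$. By the product rule and \eqref{eq:G}, the curve $F(P(s),\theta(s))$ has velocity
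\begin{align*}
&(P\dot\beta+\dot P\beta_*,\;\dot P\Delta+\Delta\dot P+P\dot\Sigma P+P^\perp\dot\Sigma P^\perp,\;\dot\rho)\\
&\qquad=G(\Gamma^T\dot\beta,\;B,\;\Gamma^T\dot\Sigma\Gamma,\;\Gamma_0^T\dot\Sigma\Gamma_0,\;\dot\rho).
\end{align*}
These velocities fill $\cT$. The restriction $\Gamma^TB=0$ loses nothing, since in \eqref{eq:G} a component of $B$ in $\spn(\Gamma)$ can be absorbed into $a$ and $A$.

For any $t$, the curve $\pi(\theta_*+st)$ is of this form, so $Lt\in\cT$. Conversely, each $t\in\cT$ is the velocity of such a curve. That curve lies in $\cM$ and is therefore fixed by $\pi$, so $Lt=t$. \qed

\subsection*{Proof of Proposition \ref{prop:main}}
We treat $\cS=\cM$, and write $\hat\theta=\hat\theta_{env}$ and $\hat t=\sqrt n(\hat\theta-\theta_*)$. The standard estimator is the case $\cS=\Theta$, in which $\pi$, $L$ and $G$ are replaced by identity maps. Put $V=G(G^TJG)^\dagger G^T$. Then $J^{1/2}VJ^{1/2}$ is the orthogonal projection onto $J^{1/2}\cT$. Consequently,
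\begin{equation}\label{eq:V}
V\le J^{-1},\qquad VJV=V,\qquad VJt=t\quad(t\in\cT).
\end{equation}

\emph{Step 1: $\hat t=O_p(1)$.} Fix $\epsilon>0$. Since $J>0$ and $Z_n=O_p(1)$, \eqref{eq:quad} gives a $c$ such that, for large $n$ and with probability at least $1-\epsilon$, we have $l_n<l_n(\theta_*)$ on the boundary of the closed ball $\mathcal B$ of radius $c/\sqrt n$ about $\theta_*$. Work on this event. Under (U)(i), the maximum of $l_n$ over the compact set $\cS\cap\mathcal B$, which contains $\theta_*$, is attained off the boundary. It is thus attained at a local maximizer on $\cS$, which must be $\hat\theta$. Under (U)(ii), the connected set $\{l_n\ge l_n(\theta_*)\}$ contains $\theta_*$ and $\hat\theta$ and misses the boundary. In both cases $\|\hat t\|\le c$.

\emph{Step 2: $\hat t=VZ_n+o_p(1)$.} Let $m_n=VZ_n\in\cT$. For $t\in\cT$, \eqref{eq:V} gives $t^TZ_n=t^TJm_n$, and so
\begin{equation}\label{eq:square}
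q_n(m_n)-q_n(t)=\tfrac12\|J^{1/2}(t-m_n)\|^2 .
\end{equation}
With probability tending to one, Lemma \ref{lem:ret} shows that $\hat\theta=\pi(\hat\theta)$ and that $\tilde\theta=\pi(\theta_*+m_n/\sqrt n)$ lies in $\cS$. Expanding $\pi$ to first order at $\theta_*$ in both equations, and using $Lm_n=m_n$, we obtain
\[
\hat t=L\hat t+o_p(1),\qquad \sqrt n(\tilde\theta-\theta_*)=m_n+o_p(1).
\]
Now $\hat\theta$ maximizes $l_n$ over $\cS$, and $L\hat t\in\cT$. By \eqref{eq:quad} and \eqref{eq:square},
\begin{align*}
0\ge l_n(\tilde\theta)-l_n(\hat\theta)&=q_n(m_n)-q_n(L\hat t)+o_p(1)\\
&=\tfrac12\|J^{1/2}(L\hat t-m_n)\|^2+o_p(1).
\end{align*}
Hence $\hat t=L\hat t+o_p(1)=m_n+o_p(1)$.

\emph{Step 3: the variances.} By Step 2, $\hat t\xrightarrow{d}\cN(0,VKV)$. By \eqref{eq:bartlett} and \eqref{eq:V}, $VKV=VJV=V$. For the standard estimator the same argument gives the variance $V_{std}=J^{-1}$. Thus $V=V_{env}$, and $V_{env}\le V_{std}$ by \eqref{eq:V}. \qed

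\subsection*{Proof of Proposition \ref{prop:mis}}
Steps 1 and 2 did not use $K=J$. The limit variances are therefore $J^{-1}KJ^{-1}$ and $VKV=(VJ)J^{-1}KJ^{-1}(VJ)^T$, and $VJ=P_{G(J)}$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. \emph{Ann. Math. Statist.} 29, 813--828.
\item Anderson, T. W. (1957). Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. \emph{J. Amer. Statist. Assoc.} 52, 200--203.
\item Chang, L., Wang, Y. and Ding, S. (2026). Envelope model for GTEx data. arXiv:2611.17448.
\item Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25, 573--578.
\item Cook, R. D., Forzani, L. and Su, Z. (2016). A note on fast envelope estimation. \emph{J. Multivariate Anal.} 150, 42--54. Preprint arXiv:1509.03767.
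\item Cook, R. D., Helland, I. S. and Su, Z. (2013). Envelopes and partial least squares regression. \emph{J. R. Stat. Soc. B} 75, 851--877.
\item Cook, R. D., Li, B. and Chiaromonte, F. (2007). Dimension reduction in regression without matrix inversion. \emph{Biometrika} 94, 569--584.
\item Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. \emph{Statist. Sinica} 20, 927--1010.
\item Cram\'er, H. (1946). \emph{Mathematical Methods of Statistics}. Princeton University Press.
\item Hazewinkel, M. and Kalman, R. E. (1976). On invariants, canonical forms and moduli for linear, constant, finite dimensional, dynamical systems. In \emph{Mathematical Systems Theory}, 48--60. Springer.
\item Ma, L., Liu, L. and Yang, W. (2021). Envelope methods with ignorable missing data. arXiv:2103.12946.
\item Rotnitzky, A. and Wypij, D. (1994). A note on the bias of estimators with missing data. \emph{Biometrics} 50, 1163--1170.
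\item Shapiro, A. (1986). Asymptotic theory of overparameterized structural models. \emph{J. Amer. Statist. Assoc.} 81, 142--149.
\item Shi, Y., Ma, L. and Liu, L. (2020). Mixed effects envelope models. \emph{Stat} 9, e313. Preprint arXiv:2103.13221.
\item Su, Z. and Cook, R. D. (2012). Inner envelopes: efficient estimation in multivariate linear regression. \emph{Biometrika} 99, 687--702.
\item Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. \emph{Ann. Statist.} 11, 95--103.
\item Yuan, K.-H. (2009). Normal distribution based pseudo ML for missing data: with applications to mean and covariance structure analysis. \emph{J. Multivariate Anal.} 100, 1900--1918.
\end{list}

\end{document}
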